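\documentclass[reprint,amsmath,amssymb,aps,prx,onecolumn]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Law}{\mathcal{L}}

\begin{document}
\title{Integration time and network size are exactly interchangeable in all-to-all linear spiking networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent network close to criticality amplifies weak inputs, but its slow fluctuations blur them unless the network is large or the readout integrates for a long time.
At finite integration time, the output distribution that decides this trade-off has so far been obtained from simulations.
Here, we solve for it in the all-to-all, continuous-time version of the linear spiking network with a leaky readout.
The solution has a hidden symmetry.
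For integers $N$ and $T$, with time counted in recurrent updates per neuron, $N$ neurons read out for a time $T$ have exactly the same stationary output distribution as $T$ neurons read out for a time $N$.
This holds for every input and every subcritical coupling, so the number of discriminable inputs, the dynamic range and the optimal distance to criticality are symmetric in $N$ and $T$.
For coprime $N$ and $T$, the output density is a Beta density times a polynomial of degree at most $(N-1)(T-1)$.
With $N$ replaced by $2N$, the solution also describes synchronously updated random networks of mean degree $K\gg\log N$, as $N\to\infty$ at fixed readout noise, uniformly in coupling, input and integration time.
\end{abstract}

\maketitle

A sensory system can average out its own noise in two ways: it can recruit more units, or it can wait.
This choice matters most near a phase transition, where many living systems are thought to operate~\cite{munoz}.
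Recurrent amplification widens the dynamic range there~\cite{kinouchi}, but it also correlates the activity across units and across time, which makes both kinds of averaging less effective~\cite{skoge,gollo}.

Azizpour, Priesemann, Zierenberg and Levina~\cite{azizpour} turned this conflict into a quantitative problem.
They drove a network of $N$ stochastic neurons with coupling $\lambda$ by an input of rate $h$, and passed its spikes through a leaky integrator with timescale $T$.
They found that inputs are best discriminated at a subcritical $\lambda^\ast$ that depends on $T$.
All their measures derive from one object, the stationary output distribution $P(o^T|h)$.
They calculated it in mean-field approximation for $T\to0$ and $T\to\infty$.
For the biologically relevant times in between, they fitted Beta distributions to simulations and interpolated the fits by machine learning.

Exact Beta laws are classical in two extreme situations: a single filtered two-state unit~\cite{wonham}, and the unfiltered state of a large population~\cite{wright}.
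Fluctuations of the unfiltered activity have also been analyzed on general graphs~\cite{pymar}.
For a filtered Markov chain with many states, there are general matrix and stick-breaking representations~\cite{innocentini,lippitt}.
These treat each chain separately and do not relate networks of different sizes.

In this work, we determine the output distribution of the all-to-all network for every $N$ and $T$, and find that it is unchanged when $N$ and $T$ are exchanged.
We then use this symmetry to obtain the density in closed form for coprime $N$ and $T$.
Finally, we prove that the same distribution governs large random networks of the type simulated in Ref.~\cite{azizpour}, provided that their degree grows faster than $\log N$.
All proofs are given in the Methods.

We consider $N$ binary neurons in continuous time.
Each neuron is activated at rate $\alpha\ge0$ and silenced at rate $\beta\ge0$, with $u=\alpha+\beta>0$.
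In addition, it receives recurrent updates at unit rate, after each of which it is active with probability $A/N$, where $A$ is the number of active neurons.
Thus $A$ is a birth-death process with rates
\begin{equation}\label{eq:rates}
\Omega_+(A)=(N-A)\left(\alpha+\frac AN\right),\qquad \Omega_-(A)=A\left(\beta+\frac{N-A}{N}\right),
\end{equation}
known in genetics as the Moran model~\cite{moran}.
The coupling $\lambda\in[0,1)$, the input rate $h\in[0,\infty]$ and the input fraction $\mu\in(0,1]$ enter through
\begin{equation}\label{eq:dict}
p=1-e^{-h},\qquad \alpha=\mu p,\qquad \beta=(1-\lambda)(1-\mu p),\qquad u=1-\lambda+\lambda\mu p .
\end{equation}
The mean activity relaxes at rate $u$ to $a=\alpha/u$, which is the response curve of Ref.~\cite{azizpour}.
The critical point is $\lambda=1$, $h=0$.
The output is
\begin{equation}\label{eq:readout}
o^T=Y+\eta,\qquad Y(t)=\frac1T\int_0^\infty e^{-s/T}\,\frac{A(t-s)}{N}\,ds,
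\end{equation}
with independent noise $\eta\sim\mathcal N(0,\sigma^2)$.
We write $\Law_{N,T}(\alpha,\beta)$ for the stationary law of $Y$.
A different update rate $J>0$ only changes the unit of time and gives the law $\Law_{N,JT}(\alpha/J,\beta/J)$.
The birth-death rates used in Ref.~\cite{azizpour} correspond, for $\mu=1$, to $J=1-u$.

Following Ref.~\cite{azizpour}, two inputs are $\varepsilon$-discriminable if the error
\begin{equation}
\mathcal E(h_1,h_2)=\frac12\int\min\{P(o^T|h_1),P(o^T|h_2)\}\,do^T
\end{equation}
is at most $\varepsilon$.
The number of discriminable inputs $n_d$ is the largest number of inputs that, together with $0$ and $\infty$, are pairwise discriminable, and is zero if there are none.
The dynamic range $\Delta$ is the ratio, in decibels, of the largest input discriminable from $\infty$ to the smallest input discriminable from $0$.

Because $Y$ lies in $[0,1]$, its moments determine its law.
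Our first result gives all of them.

\begin{theorem}[Exact solution]\label{thm:moments}
Let $N\ge1$ be an integer and $T>0$ real. Put $b=1/N$, $r=1/T$ and
\begin{equation}
S(w)=\frac{w\,(w-b-r)}{(w-b)(w-r)} .
\end{equation}
Then the moments of $\Law_{N,T}(\alpha,\beta)$ are
\begin{equation}\label{eq:main}
\av{Y^n}=\oint_{C_1}\!\!\cdots\oint_{C_n}\ \prod_{j<k}S(z_k-z_j)\ \prod_{k=1}^n\frac{(\alpha+z_k)(1-z_k)}{z_k\,(u+z_k)}\,\frac{dz_k}{2\pi i},
\end{equation}
where $C_k$ is the positively oriented circle with diameter $[-u/2,\;k(b+r)]$.
\end{theorem}

In the model, $N$ sets the number of states of a Markov chain, and $T$ belongs to a filter that does not act back on the chain.
Yet they enter Eq.~\eqref{eq:main} in the same way.

\begin{theorem}[Size-time duality]\label{thm:duality}
For all positive integers $N$ and $T$ and all $\alpha,\beta\ge0$ with $\alpha+\beta>0$,
\begin{equation}
\Law_{N,T}(\alpha,\beta)=\Law_{T,N}(\alpha,\beta).
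\end{equation}
Hence, in the model \eqref{eq:rates}--\eqref{eq:readout}, exchanging $N$ and $T$ leaves $\mathcal E(h_1,h_2)$, $n_d$ and $\Delta$ unchanged for all $\lambda,\mu,\sigma,\varepsilon$.
It also leaves unchanged the set of couplings $\lambda^\ast$ that maximize $n_d$ or $\Delta$.
\end{theorem}

The shift of the optimum caused by a finite integration time is therefore exactly a finite-size shift, in a network of $T$ neurons.
One might suspect that only the number of samples $NT$ matters, but this is not so.
The variance and the third cumulant are
\begin{equation}\label{eq:cum}
\begin{aligned}
c_2&=a(1-a)V,\qquad V=\frac{1+u}{(1+uN)(1+uT)},\\
c_3&=a(1-a)(1-2a)\,V\,\frac{2(2+u)}{(2+uN)(2+uT)} .
\end{aligned}
\end{equation}
The product $NT$ controls them when $uN$ and $uT$ are both large.
Close to the critical point, the sum $N+T$ takes over and sets the width of the zone in which discrimination fails.

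\begin{corollary}[Safety margin]
In the model \eqref{eq:rates}--\eqref{eq:readout}, let $T\ge1$, $\sigma>0$ and $\varepsilon<1/4$. Then $n_d=0$ whenever
\begin{equation}
1-\lambda<\left(\frac14-\varepsilon\right)\frac{\sigma}{N+T}.
\end{equation}
Conversely, if $(1-\lambda)(N+T)\to\infty$ at fixed $\sigma$, the difference between $\mathcal E(h_1,h_2)$ and its value for $T=\infty$ tends to zero uniformly in the inputs.
\end{corollary}

Next, we turn to the shape of the distribution.
Its density can be singular only at the possible activity levels, the multiples of $1/N$.
By duality, it can also be singular only at multiples of $1/T$.
For coprime $N$ and $T$ this leaves just the endpoints, which is enough to force a closed form.

\begin{theorem}[Closed-form density]\label{thm:density}
Let $N$ and $T$ be coprime positive integers, $\alpha,\beta>0$ and $D=(N-1)(T-1)$.
Then $\Law_{N,T}(\alpha,\beta)$ has the density
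\begin{equation}\label{eq:density}
\frac{y^{NT\alpha-1}(1-y)^{NT\beta-1}}{\mathrm B(NT\alpha,NT\beta)}\ \sum_{n=0}^{D}\av{\mathsf P_n(Y)}\,\mathsf P_n(y),\qquad 0<y<1 .
\end{equation}
Here $\mathsf P_n$ are the orthonormal (Jacobi) polynomials of $\mathrm{Beta}(NT\alpha,NT\beta)$, and their averages are given by Eq.~\eqref{eq:main}.
\end{theorem}

In particular, $\Law_{N,1}=\mathrm{Beta}(N\alpha,N\beta)$ for every finite $N$.
This is the dual of the classical single-unit law $\Law_{1,T}=\mathrm{Beta}(T\alpha,T\beta)$.
In the next case $D=2$, so matching the mean and variance gives
\begin{equation}
\Law_{2,3}=\Law_{3,2}=(1-a)\,\mathrm{Beta}(6\alpha,6\beta+2)+a\,\mathrm{Beta}(6\alpha+2,6\beta).
\end{equation}

We can now also say how good a Beta fit is.
For $0<a<1$ and $a\ne1/2$, the ratio of $c_3$ to the third cumulant of the Beta law with the same mean and variance is
\begin{equation}\label{eq:ratio}
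1+\frac{u^2(N-1)(T-1)}{(1+u)(2+uN)(2+uT)} .
\end{equation}
For such $a$, the fit is exact only if $N=1$ or $T=1$.
When $1/\min(N,T)\ll u\ll1$, it captures only half of the skewness.

The network of Ref.~\cite{azizpour} differs from the solvable one in three respects: it is sparse, it is updated synchronously, and it has fixed sets $I$ and $O$ of input and output neurons.
Its weight matrix is $\lambda M$, where $M$ is nonnegative with unit row sums.
Given the state $s(t)\in\{0,1\}^N$, the neurons fire independently at time $t+1$ with probabilities
\begin{equation}\label{eq:sync}
q_i=\lambda(Ms)_i+p\,\mathbf 1_{i\in I}\,[1-\lambda(Ms)_i].
\end{equation}
The readout is $Y(t+1)=(1-c)Y(t)+cZ(t+1)$, where $c=1-e^{-1/T}$ and $Z$ is the fraction of active neurons in $O$.
In large, well-mixed networks, these differences amount to a factor of two in the size.

\begin{theorem}[Sparse synchronous networks]\label{thm:sparse}
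Fix $\sigma>0$ and $\mu,\nu\in(0,1]$.
Consider a sequence of networks \eqref{eq:sync} with $N\to\infty$ such that $|I|/N\to\mu$, $|O|/N\to\nu$, $|I\cap O|/|O|\to\mu$ and, in spectral norm,
\begin{equation}\label{eq:mix}
\|M-\mathbf 1\mathbf 1^{\!\top}\!/N\|\to0 .
\end{equation}
With $\alpha,\beta$ from Eq.~\eqref{eq:dict}, their stationary output distributions satisfy
\begin{equation}
\sup_{0\le\lambda<1,\ 0\le h\le\infty,\ T>0}\ \big\|P(o^T|h)-\Law_{2N,T}(\alpha,\beta)*\mathcal N(0,\sigma^2)\big\|_{\rm TV}\to0 .
\end{equation}
The assumptions, and hence the conclusion, hold in probability for row-normalized directed Erd\H os--R\'enyi networks with mean degree $K\gg\log N$ and independent uniformly random sets $I$ and $O$ of these sizes.
\end{theorem}

Theorems~\ref{thm:duality} and~\ref{thm:sparse} together give a prediction for simulations.
Take two such networks with the same $\mu$ and $\sigma$ and with sizes $N_1,N_2\to\infty$.
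Read out the first for $2N_2$ steps and the second for $2N_1$ steps.
Their discrimination errors then agree asymptotically, uniformly over all couplings and pairs of inputs.

The duality has a counterpart in random matrix theory.
If the recurrent coupling is made inhibitory, $NY$ is distributed exactly as the trace of a Jacobi ensemble, with a Dyson index proportional to $T/N$ (Supplementary Information).
The excitatory network continues this trace to the negative Dyson index $\beta_{\rm D}=-2T/N$, where for $N\ge2$ and $T\ge1$ the eigenvalue integral diverges.
For the trace itself, Davis~\cite{davis} and Forrester and Kumar~\cite{fk} derived recursions and differential equations.
The latter authors also gave the moments as sums over partitions and proved a formal functional equation under $(N,\beta_{\rm D})\mapsto(-\beta_{\rm D}N/2,\,4/\beta_{\rm D})$, see Propositions 2.2 and 2.4 of Ref.~\cite{fk} and the review~\cite{forrester}.
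This is the closest earlier result, and Theorem~\ref{thm:duality} can also be deduced from it once the readout is identified with the continued trace.
For random matrices, the equation leads to a negative matrix size.
To our knowledge, it has not been observed that its two sides can both be laws of actual stochastic processes, which is what Theorem~\ref{thm:density} relies on.

Our results concern stationary outputs at a single time.
The duality does not extend to trajectories, because the autocorrelation of $Y$ decays with the rates $u$ and $1/T$, and not with $1/N$.
It also requires a mean response that does not depend on $N$, which here follows from linear recurrent activation.
For sparse networks, we have proved convergence of the discrimination errors at fixed $\sigma$, without a rate and without a statement about the location of their maximizing coupling.
Lattices and other networks of bounded degree are not covered.

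In summary, the finite-time output distribution of the all-to-all linear network can be found exactly, and it does not distinguish between neurons and time.
However close this network is to criticality, a large circuit read out briefly discriminates exactly as well as its small dual read out for long, and both are best tuned to the same coupling.

\section*{Methods}

\paragraph*{Moment recursion:}
For $0\le k\le N$, let $x_k(A)=\binom Ak/\binom Nk$.
This is the average, over all sets of $k$ neurons, of the product of their states.
A recurrent update is equivalent to copying a uniformly chosen neuron, so each neuron copies each other neuron at rate $b$.
Within a set of $k$ neurons, an activation or an internal copy removes one factor from the product, and a silencing sets the product to zero.
A copy from outside gives another product of $k$ distinct states, which has the same average.
The generator $Q$ of $A$ therefore satisfies
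\begin{equation}\label{eq:gen}
Qx_k=k[\alpha+(k-1)b]\,x_{k-1}-d_k\,x_k,\qquad d_k=k[u+(k-1)b].
\end{equation}
Moreover, $(A/N)x_k=(k/N)x_k+(1-k/N)x_{k+1}$ and $\dot Y=r(A/N-Y)$.
Stationarity of $f_{k,m}=\av{x_kY^m}$ gives
\begin{equation}\label{eq:rec}
(d_k+mr)f_{k,m}=k[\alpha+(k-1)b]\,f_{k-1,m}+mr\left[\frac kN f_{k,m-1}+\Big(1-\frac kN\Big)f_{k+1,m-1}\right],
\end{equation}
where terms with a zero coefficient are omitted.
Together with $f_{0,0}=1$, this determines all $f_{k,m}$ by induction on $k+2m$.

\paragraph*{Weights on Young diagrams:}
We solve Eq.~\eqref{eq:rec} using a signed version of Kerov's transition and co-transition weights~\cite{kerov}.
Balancing the addition of a box against its removal is an idea from Refs.~\cite{bo,nekrasov}, and nested contours for moments are used as in Ref.~\cite{bc}.
We derive everything that we need.
Both sides of Eq.~\eqref{eq:main} are continuous in $T$, so we may assume that $b/r$ is irrational.

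A Young diagram $\kappa$ is a finite, downward-closed subset of $\mathbb Z_{\ge0}^2$.
We identify a box $(i,j)$ with the number $ir+jb$, so distinct boxes give distinct numbers.
Below, $x$ runs over the boxes that can be added to $\kappa$, and $y$ over those that can be removed.
Define
\begin{equation}\label{eq:G}
G_\kappa(z)=\frac1z\prod_{w\in\kappa}S(z-w)=\frac{\prod_y(z-y-b-r)}{\prod_x(z-x)} .
\end{equation}
To see the second equality, note that the order of the first product at $ir+jb$ is
\[
\mathbf 1_{(i,j)\in\kappa}+\mathbf 1_{(i-1,j-1)\in\kappa}-\mathbf 1_{(i-1,j)\in\kappa}-\mathbf 1_{(i,j-1)\in\kappa}-\mathbf 1_{(i,j)=(0,0)} .
\]
This equals $-1$ if $(i,j)$ is addable, $1$ if $(i-1,j-1)$ is removable, and $0$ otherwise.

Since $1/S(w)=1+br/[w(w-b-r)]$, we have $1/G_\kappa(z)=z+br|\kappa|/z+O(z^{-2})$ at infinity.
The partial fraction expansions thus take the form
\begin{equation}\label{eq:pf}
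G_\kappa(z)=\sum_x\frac{\rho_\kappa(x)}{z-x},\qquad \frac1{G_\kappa(z)}=z+br\sum_y\frac{\chi_\kappa(y)}{z-y-b-r},
\end{equation}
with
\begin{equation}\label{eq:sums}
\sum_x\rho_\kappa(x)=1,\qquad\sum_x x\,\rho_\kappa(x)=0,\qquad\sum_y\chi_\kappa(y)=|\kappa| .
\end{equation}

Let $v(z)=(\alpha+z)(1-z)$.
We claim that there are real weights $\omega(\kappa)$ with $\omega(\emptyset)=1$ and
\begin{equation}\label{eq:balance}
\omega(\kappa)\,\rho_\kappa(x)\,v(x)=\omega(\kappa+x)\,\chi_{\kappa+x}(x)\,(u+x)
\end{equation}
for all $\kappa$ and all addable $x$.
By Eq.~\eqref{eq:G}, $G_\kappa$ is finite and nonzero at $x+b+r$.
Taking the residue of $1/G_{\kappa+x}(z)=1/[G_\kappa(z)S(z-x)]$ at that point gives
\[
\frac{\rho_\kappa(x)}{\chi_{\kappa+x}(x)}=(b+r)\,G_\kappa(x+b+r)\,\operatorname*{Res}_{z=x}G_\kappa(z).
\]
Suppose that another addable box $x'$ is added first.
This ratio is then multiplied by
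\[
S(x-x'+b+r)\,S(x-x')=S(x'-x)\,S(x-x'),
\]
where we used $S(b+r-w)=S(w)$.
The factor is finite, because the coordinate differences of two addable boxes have opposite signs, and it is symmetric in $x$ and $x'$.
Hence Eq.~\eqref{eq:balance} assigns the same weight to $\kappa+x+x'$ for both orders of addition.
Any two ways of building a diagram are connected by such swaps of consecutive boxes, which proves the claim.

We now evaluate the integral in Eq.~\eqref{eq:main} in the order $z_1,z_2,\dots,z_n$.
Suppose that residues have fixed $z_1,\dots,z_{k-1}$ at the boxes of a diagram $\kappa$.
The factors containing $z_k$ are then
\[
G_\kappa(z_k)\,\frac{v(z_k)}{u+z_k}\prod_{l>k}S(z_l-z_k).
\]
The points $-u$, $z_l-b$ and $z_l-r$ lie outside $C_k$, and all addable boxes lie inside.
So the $k$th integration adds a box $x$ with the factor $\rho_\kappa(x)v(x)/(u+x)$.
If every diagram $\kappa$ with $k-1$ boxes has total coefficient $(k-1)!\,\omega(\kappa)$, then by Eq.~\eqref{eq:balance} a diagram $\kappa'$ with $k$ boxes receives $(k-1)!\,\omega(\kappa')\sum_y\chi_{\kappa'}(y)=k!\,\omega(\kappa')$.
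Therefore
\begin{equation}\label{eq:partsum}
\text{right side of Eq.~\eqref{eq:main}}=n!\sum_{|\kappa|=n}\omega(\kappa).
\end{equation}

\paragraph*{Exact solution and duality (Theorems~\ref{thm:moments} and~\ref{thm:duality}):}
To connect the diagrams to the network, set
\[
\Phi_\kappa(z)=\prod_{w\in\kappa}\frac{z-w-r}{z-w},\qquad H_n(z)=\sum_{|\kappa|=n}\omega(\kappa)\,\Phi_\kappa(z).
\]
The definitions give $\Phi_\kappa(z)G_\kappa(z)=\Phi_\kappa(z-b)/z$, and thus $\Phi_\kappa(z)/G_\kappa(z+b)=(z+b)\Phi_\kappa(z+b)$.
They also give
\[
\Phi_{\kappa+x}-\Phi_\kappa=-\frac{r\,\Phi_\kappa}{z-x},\qquad \Phi_\kappa-\Phi_{\kappa-y}=-\frac{r\,\Phi_\kappa}{z-y-r}.
\]
We write $v(x)=v(z)-(z-x)(1-\alpha-z-x)$ and $u+y=(u+z-r)-(z-y-r)$, and apply Eqs.~\eqref{eq:pf} and~\eqref{eq:sums}.
The result is
\[
\sum_x\rho_\kappa(x)v(x)(\Phi_{\kappa+x}-\Phi_\kappa)=-r\,\mathcal U\Phi_\kappa,\qquad
\sum_y\chi_\kappa(y)(u+y)(\Phi_\kappa-\Phi_{\kappa-y})=-r\,\mathcal D_{|\kappa|}\Phi_\kappa,
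\]
with the linear operators
\begin{align*}
\mathcal U\Phi(z)&=\frac{v(z)}{z}\,\Phi(z-b)-(1-\alpha-z)\,\Phi(z),\\
\mathcal D_n\Phi(z)&=\frac{(u+z-r)(z+b)}{br}\,[\Phi(z+b)-\Phi(z)]-n\,\Phi(z).
\end{align*}
Multiplying Eq.~\eqref{eq:balance} by $\Phi_{\kappa+x}-\Phi_\kappa$ and summing over all pairs $(\kappa,x)$ with $|\kappa|=n-1$, we obtain
\begin{equation}\label{eq:loop}
\mathcal D_nH_n=\mathcal UH_{n-1},\qquad n\ge1 .
\end{equation}

For fixed $j$, the product over the boxes $(i,j)$ in $\Phi_\kappa$ telescopes and leaves the denominator $z-jb$.
Hence $H_n$ has at most simple poles at $0,b,\dots,(n-1)b$ and is bounded at infinity.
We can therefore expand
\[
H_n=\sum_{k=0}^n g_{n,k}\,e_k,\qquad e_k(z)=\prod_{j=0}^{k-1}\frac1{z-jb},\qquad g_{n,0}=H_n(\infty)=\sum_{|\kappa|=n}\omega(\kappa).
\]
The basis functions satisfy $e_k(z-b)/z=e_{k+1}(z)$, $(z-kb)e_{k+1}=e_k$ and $(z+b)[e_k(z+b)-e_k(z)]=-kb\,e_k(z)$.
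It follows that
\[
\mathcal Ue_k=v(kb)\,e_{k+1}-kb\,e_k,\qquad -r\,\mathcal D_ne_k=k\,e_{k-1}+[d_k+(n-k)r]\,e_k .
\]
Comparing coefficients in Eq.~\eqref{eq:loop} yields
\begin{equation}\label{eq:grec}
[d_k+(n-k)r]\,g_{n,k}+(k+1)\,g_{n,k+1}=rkb\,g_{n-1,k}-r\,v\big((k-1)b\big)\,g_{n-1,k-1},
\end{equation}
with $g_{0,0}=1$ and $g_{n,k}=0$ unless $0\le k\le n$.
The first bracket is positive for $n\ge1$, so this system has a unique solution, found by increasing $n$ and decreasing $k$.

Now substitute
\[
g_{n,k}=(-rb)^k\binom Nk\frac{f_{k,n-k}}{(n-k)!},
\]
read as zero for $k>N$.
For $k\le N$, put $m=n-k$ and divide Eq.~\eqref{eq:grec} by $(-rb)^k\binom Nk/m!$.
Since $1-(k-1)b=(N-k+1)b$, the result is exactly Eq.~\eqref{eq:rec}.
For $k>N$ both sides vanish, where $k=N+1$ uses $v(1)=0$.
By uniqueness, $\av{Y^n}=f_{0,n}=n!\,g_{n,0}$, and Eq.~\eqref{eq:partsum} proves Theorem~\ref{thm:moments}.

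The integrand and the contours in Eq.~\eqref{eq:main} are symmetric in $b$ and $r$.
So $\Law_{N,T}$ and $\Law_{T,N}$ have the same moments and coincide.
The parameters in Eq.~\eqref{eq:dict} involve neither $N$ nor $T$, and Theorem~\ref{thm:duality} follows.\qed

\paragraph*{Cumulants and safety margin:}
Fix $u$ and write $\alpha=ua$.
By Eq.~\eqref{eq:rec}, the cumulants $c_2$ and $c_3$ are polynomials in $a$ of degree at most two and three.
They vanish at $a=0$ and $a=1$, and $c_3$ changes sign under $a\to1-a$.
They are thus determined by their linear coefficients.
Let $\phi_{k,m}$ be the coefficient of $a$ in $f_{k,m}$.
Starting from $\phi_{1,0}=1$, Eq.~\eqref{eq:rec} gives in turn
\[
\phi_{2,0}=\frac b{u+b},\quad \phi_{3,0}=\frac{2b\,\phi_{2,0}}{u+2b},\quad \phi_{1,1}=V,\quad \phi_{2,1}=\frac{2bV}{u+2b},\quad \phi_{1,2}=\frac{2br(u+2)V}{(u+2b)(u+2r)} .
\]
Since $f_{0,m}=f_{1,m-1}$, this proves Eq.~\eqref{eq:cum}.
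The Beta law with the same mean and variance has third cumulant $a(1-a)(1-2a)\,2V^2/(1+V)$, which gives Eq.~\eqref{eq:ratio}.

For the Corollary, put $\delta=(1-\lambda)(N+T)$.
From $1-V\le u(N+T)$ we get, for every input,
\[
\av{\min(Y,1-Y)}\le2\av{Y(1-Y)}=2a(1-a)(1-V)\le2\beta(N+T)\le2\delta .
\]
Shifting $\mathcal N(0,\sigma^2)$ by $x$ changes it by at most $|x|/(\sigma\sqrt{2\pi})$ in total variation.
Rounding $Y$ to $0$ or $1$ thus shows that $P(o^T|h)$ is within $\delta/\sigma$ of a mixture of $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$.
Among any three inputs, two have mixture weights that differ by at most $1/2$.
For these two, $\mathcal E\ge1/4-\delta/\sigma$, which proves the first statement.
For the second, $N,T\ge1$ and $u\ge1-\lambda$ give $V\le1/(1+\delta/2)$.
So $Y-a\to0$ in mean square, uniformly in $h$, as $\delta\to\infty$.\qed

\paragraph*{Closed-form density (Theorem~\ref{thm:density}):}
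Equation~\eqref{eq:density} is equivalent to $\av{\mathsf P_n(Y)}=0$ for all $n>D$.
These averages are continuous in $(\alpha,\beta)$, so we may assume that $\alpha$, $\beta$ and $u$ are irrational.

Let $F(y)$ be the row vector with entries $F_j(y)=\mathrm{Prob}(A=j,\,Y\le y)$, and let $\Lambda=\mathrm{diag}(j/N)$.
Integrating the stationary transport equation once from $y<0$ gives, in the sense of distributions,
\begin{equation}\label{eq:ode}
F'(y)\,(\Lambda-y)=T\,F(y)\,Q .
\end{equation}
Away from the points $j/N$, this is a linear differential equation with analytic coefficients.
The distribution function $\Psi=F\mathbf 1$ is therefore analytic there.
By Theorem~\ref{thm:duality}, it is also analytic away from the points $j/T$.
Since $N$ and $T$ are coprime, $\Psi$ is analytic on all of $(0,1)$.
Equation~\eqref{eq:ode} continues it to the upper and lower half-planes, and from either side across the rays $(-\infty,0)$ and $(1,\infty)$.

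At the remaining points we use the Frobenius theorem~\cite{cl}.
It states that if $yF'=FB(y)$, with $B$ holomorphic at $0$ and no two eigenvalues of $B(0)$ differing by a nonzero integer, then every solution has the form $F=w\,y^{B(0)}E(y)$.
Here $w$ is a constant row vector and $E$ is holomorphic with $E(0)$ the identity.

At $y=0$, we have $B(y)=TQ\,y(\Lambda-y)^{-1}$.
The matrix $B(0)$ has rank one and trace $-TQ_{00}=NT\alpha$, so it is diagonalizable with eigenvalues $0$ and $NT\alpha$.
The event $Y=0$ requires a network that has always been silent, which has probability zero.
Thus $F(0^+)=0$, so $w$ has no component with eigenvalue $0$, and $\Psi$ is $y^{NT\alpha}$ times a holomorphic function near $0$.
Exchanging active and inactive neurons shows that $1-\Psi$ is $(1-y)^{NT\beta}$ times a holomorphic function near $1$.
Consequently,
\[
R(y)=y^{1-NT\alpha}(1-y)^{1-NT\beta}\,\Psi'(y)
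\]
is holomorphic near $0$ and $1$.
Its continuations from above and below agree near these points, and hence along both rays.
So $R$ is entire.

It remains to bound its growth.
By Eq.~\eqref{eq:gen}, $Q$ is triangular on polynomials in $A$, with eigenvalues $-d_k$.
The exponents of Eq.~\eqref{eq:ode} at infinity are therefore $Td_0,\dots,Td_N$, and their differences are irrational.
By the Frobenius theorem in the variable $1/y$, $F$ is a sum of $N+1$ solutions, the $k$th being $y^{Td_k}$ times a convergent series in $1/y$.
A turn around a large circle multiplies them by the distinct factors $e^{2\pi iTd_k}$.
The same turn multiplies $\Psi'$ by $e^{2\pi iNTu}$, because $R$ is entire.
Since $\theta:=Td_N=NTu+T(N-1)$, only the solution with $k=N$ contributes to $\Psi'$.

Write this solution as $\sum_{j\ge0}w_j\,y^{\theta-j}$.
Equation~\eqref{eq:ode} gives
\[
w_j\,(TQ+\theta-j)=(\theta-j+1)\,w_{j-1}\Lambda,\qquad w_{-1}=0 .
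\]
On polynomials in $A$ of degree less than $N$, the operator $TQ+\theta-j$ is invertible and preserves the degree, whereas $\Lambda$ raises the degree by one.
By induction, $w_j$ annihilates all polynomials of degree less than $N-j$.
In particular, $w_j\mathbf 1=0$ for $j<N$.
Hence $\Psi'=O(|y|^{\theta-N-1})$ and
\[
R(y)=O\big(|y|^{\theta-N+1-NTu}\big)=O\big(|y|^{(N-1)(T-1)}\big).
\]
By Liouville's theorem, $R$ is a polynomial of degree at most $D$.
Expanding it in the $\mathsf P_n$ gives Eq.~\eqref{eq:density}.\qed

\paragraph*{Sparse synchronous networks (Theorem~\ref{thm:sparse}):}
Take any sequence of parameters $(\lambda,h,T)$.
It suffices to find a subsequence along which the moments of $Y$ differ from those of $\Law_{2N,T}$ by $o(1)$.
Along a further subsequence, the two laws then have the same weak limit.
Their Gaussian convolutions have pointwise convergent densities, and Scheff\'e's lemma gives convergence in total variation.

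As in diffusion limits of voter models~\cite{ccc}, we follow the weighted activity $X=\pi\cdot s$, where $\pi$ is a probability vector with $\pi^\top M=\pi^\top$.
We have $\pi^\top-\mathbf 1^\top/N=\pi^\top(M-\mathbf 1\mathbf 1^\top/N)$.
Assumption~\eqref{eq:mix} therefore gives, in Euclidean norm and uniformly in $s$,
\[
\|\pi-\mathbf 1/N\|=o(N^{-1/2}),\qquad \|Ms-X\mathbf 1\|=o(N^{1/2}).
\]
Let primes denote values at the next step, let $\xi=X'-X$, and let $\mathbb E$ be the expectation given the present state.
Using Eq.~\eqref{eq:sync}, the Cauchy--Schwarz inequality and $p\le u/\mu$, we find, uniformly in state and parameters,
\begin{equation}\label{eq:drift}
\begin{aligned}
\mathbb E\xi&=-(1-\lambda)X+p\sum_{i\in I}\pi_i[1-\lambda(Ms)_i]=\alpha-uX+o(u),\\
\mathbb EZ'&=\alpha+(1-u)X+o(1).
\end{aligned}
\end{equation}
The neurons fire independently, so $\xi$ and $Z'$ have conditional variances $O(1/N)$, and $\xi$ has fourth central moment $O(\|\pi\|^4)=O(N^{-2})$.

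Suppose first that $u$ is bounded away from zero.
Then $X'-a=(1-u)(X-a)+o(1)$ in mean square, and stationarity forces $X-a\to0$.
The same follows for $Z-a$ and for its time average $Y-a$.
By Eq.~\eqref{eq:cum}, $\Law_{2N,T}$ concentrates at $a$ as well.

Otherwise, we may assume $u\to0$, and we now put $b=1/(2N)$.
Then $\sum_i|q_i-X|=o(N)$ and $\sum_i|\pi_i^2-N^{-2}|=o(1/N)$.
The conditional variance of $\xi$ is thus $\sum_i\pi_i^2q_i(1-q_i)=2bX(1-X)+o(b)$, and $\mathbb E|\xi|^3=O(u^3+b^{3/2})$.
For fixed $k\ge1$, expanding $(X+\xi)^k$ gives
\begin{equation}\label{eq:Xk}
\mathbb E[X'^k-X^k]=k[\alpha+(k-1)b]X^{k-1}-d_kX^k+o(d_k).
\end{equation}
Let $\tilde f_{k,m}=\av{X^kY^m}$, and let $f_{k,m}$ solve Eq.~\eqref{eq:rec} for $2N$ neurons.
After passing to a subsequence, either $T\to\infty$ or $T$ is bounded.

If $T\to\infty$, then $c=r(1+o(1))$.
We split
\[
X'^kY'^m-X^kY^m=(X'^k-X^k)Y^m+X'^k(Y'^m-Y^m).
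\]
Both $X'$ and $Z'$ equal $X+o(1)$ in mean square, and $|Y'-Y|\le c$.
The last term therefore has conditional mean $mrX^kY^{m-1}(X-Y)+o(mr)$.
Stationarity and Eq.~\eqref{eq:Xk} yield
\[
(d_k+mr)\tilde f_{k,m}=k[\alpha+(k-1)b]\tilde f_{k-1,m}+mr\tilde f_{k+1,m-1}+o(d_k+mr).
\]
The $f_{k,m}$ obey the same relation, because $k/(2N)\to0$.
After division by $d_k+mr$, all coefficients lie in $[0,1]$.
Induction on $k+2m$ gives $\tilde f_{k,m}-f_{k,m}\to0$, and $k=0$ is the claim.

If $T$ is bounded, Eq.~\eqref{eq:Xk} still gives $\tilde f_{k,0}-f_{k,0}\to0$.
Now $c$ is bounded away from zero, and $Y'-X'=(1-c)(Y-X)+o(1)$ in mean square.
Hence $Y-X\to0$ and $\tilde f_{0,m}=\tilde f_{m,0}+o(1)$.
In Eq.~\eqref{eq:rec} we have $d_k/r\to0$, so $f_{k,m}=f_{k+1,m-1}+o(1)$ for $m\ge1$.
Thus $f_{0,m}=f_{m,0}+o(1)$ too, which completes the comparison.

Finally, let $C$ be the adjacency matrix of a directed Erd\H os--R\'enyi graph with edge probability $K/N$, no self-loops and $K/\log N\to\infty$.
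The matrix Bernstein inequality~\cite{tropp} gives
\[
\mathrm{Prob}\big(\|C-\av C\|\ge t\big)\le2N\exp\left(-\frac{t^2/2}{K+t/3}\right).
\]
So $\|C-K\mathbf 1\mathbf 1^\top/N\|=o(K)$ in probability.
By Chernoff's bound, all in-degrees are $K(1+o(1))$ in probability, and normalizing the rows gives Eq.~\eqref{eq:mix}.
The overlap $|I\cap O|$ is hypergeometric, so $|I\cap O|/|O|\to\mu$ in probability.\qed

\clearpage
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\section*{Supplementary Information}

\subsection*{Results for inhibitory coupling}

Replace Eq.~\eqref{eq:rates} by the rates $\Omega_+=(N-A)(\alpha+JA/N)$ and $\Omega_-=A[\beta+J(N-A)/N]$.
For $J<0$, active neurons suppress each other.

\begin{proposition}
Let $J<0$ and $T>0$, and assume that $\alpha_0=\alpha+J(N-1)/N$ and $\beta_0=\beta+J(N-1)/N$ are positive.
Put $\gamma=-JT/N$.
Then the stationary readout $Y$ has the law of $\bar y=\frac1N\sum_iy_i$ in the Jacobi ensemble on $[0,1]^N$ with density
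\begin{equation}
\varrho(y)\propto\prod_{i=1}^Ny_i^{T\alpha_0-1}(1-y_i)^{T\beta_0-1}\prod_{i<j}|y_i-y_j|^{2\gamma}.
\end{equation}
\end{proposition}

\begin{proof}
The derivation of Eq.~\eqref{eq:gen} applies with $b=J/N$ for every $J>0$.
Both sides are affine in $J$, so it holds for $J<0$ too, and so does Eq.~\eqref{eq:rec}.
We show by Aomoto's integration by parts~\cite{aomoto} that $\hat f_{k,m}=\av{y_1\cdots y_k\,\bar y^m}_\varrho$ obeys the same recursion, which is a form of the system in Ref.~\cite{fk}.

For $k=0$, the recursion reads $\hat f_{0,m}=\hat f_{1,m-1}$ and follows from symmetry.
For $k\ge1$, the integral of $\partial_{y_1}[(1-y_1)y_1\cdots y_k\,\bar y^m\varrho]$ vanishes.
The derivative produces a term $2\gamma/(y_1-y_j)$ for each $j\neq1$, which we symmetrize in $y_1$ and $y_j$.
It contributes $-\gamma\hat f_{k,m}$ if $j\le k$, and $\gamma(\hat f_{k-1,m}-2\hat f_{k,m})$ if $j>k$.
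Hence
\[
[T\alpha_0+\gamma(N-k)]\,\hat f_{k-1,m}-[T\alpha_0+T\beta_0+\gamma(2N-k-1)]\,\hat f_{k,m}+\frac mN\av{(1-y_1)y_1\cdots y_k\,\bar y^{m-1}}_\varrho=0 .
\]
The two brackets equal $T[\alpha+(k-1)b]$ and $Td_k/k$.
For $m\ge1$, expanding one factor $\bar y$ in $\hat f_{k,m}$ gives
\[
\frac kN\av{(1-y_1)y_1\cdots y_k\,\bar y^{m-1}}_\varrho=\frac kN\hat f_{k,m-1}+\Big(1-\frac kN\Big)\hat f_{k+1,m-1}-\hat f_{k,m}.
\]
Multiplying the first relation by $k/T$ and inserting the second yields Eq.~\eqref{eq:rec}.
Its solution is unique, so $\av{Y^m}=\av{\bar y^m}_\varrho$ for all $m$.
\end{proof}

\end{document}
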